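# A Sharp Turnover Lower Bound for Dynamic Minimax Portfolios in Large One-Factor Markets

Claude

*Autonomous unpublished manuscript*

**Abstract**

The optimal strategies in the multi-period minimax portfolio model of Yang and Luo reset every position at every date. This paper asks how much of that trading can be avoided. Returns are independent and identically distributed over time, and each gross return is a common factor times an independent, continuously distributed asset factor. For all strategies whose expected wealth grows at a constant rate, short sales included, we bound turnover from below in terms of that rate and the minimax risk. Band strategies attain the bound up to errors that vanish for large diversified markets and long horizons, provided that the rate exceeds the return of the least risky portfolio and wealth is not required to stay positive. For identically distributed assets, long-only strategies attain the bound in the limit. If the asset factors also make small moves, of variance $\sigma^2$, then holding risk at $(e^b-1)/b$ times its minimum requires asymptotic turnover $\sigma^2/(2b)$ per period. For bounded, symmetric, identically distributed asset factors, we also prove an explicit long-run bound for every number of assets, with the best possible leading constant.

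**Keywords:** minimax risk; portfolio selection; turnover; lower bound; shadow price

**MSC:** 91G10; 93E20

## 1. Introduction

Since Markowitz [1], portfolios have been compared by expected return and risk. Cai et al. [2] took risk to be the largest absolute deviation among the individual positions, and solved the resulting model without using covariances. Meng et al. [3] allowed short sales and the general deviation measures of Rockafellar et al. [4].

Multi-period versions of the model in [2] were solved by Yu et al. [5,6]. Recently, Yang and Luo [7] carried the model of [3] to many periods, with large portfolios in view. Their strategy sells short the assets below a cut-off in the ranking of expected returns, buys the others, and gives all positions the same deviation. Price moves destroy this equality, so it must be restored at every date. The model makes no charge for these trades, which leaves open whether nearly the same return and risk can be had with far fewer of them.

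No-trade regions are the standard response to costly trading (Davis and Norman [8]). With several assets they are rarely explicit, even for small costs [9]. An exception is the model of H. Liu [10], where exponential utility and independence separate the assets. Small-cost asymptotics give lower bounds for tracking problems [11] and the turnover under a binding cap on one risky asset [12]. The closest earlier work is that of de Lataillade et al. [13], who solve a one-asset problem with a position cap, and of Emschwiller et al. [14], who treat many capped assets by a mean-field approximation that they conjecture to be exact. In [12–14] the caps are prescribed. In the minimax model the strategy chooses its own cap, path by path, and only the expectation of the cap is charged.

This paper makes three contributions, all in a stationary one-factor market.

1. We prove a nonasymptotic lower bound on the turnover of every strategy whose expected wealth grows at a constant rate (Theorem 1). Each asset may have its own return distribution.
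2. We show that band strategies match this bound in large diversified markets over long horizons, when the target return exceeds that of the least risky portfolio and the sign of wealth is unrestricted (Theorem 2 and Remark 3). No small-cost or continuous-time approximation is used.
3. For identically distributed assets, we identify the limiting risk–turnover curve and evaluate it for small moves (Theorem 3). For bounded symmetric moves, we add a long-run bound for each fixed number of assets (Theorem 4).

To our knowledge, no turnover lower bound was previously available for the minimax model.

Several of our tools are borrowed. Shadow prices go back to Jouini and Kallal [15], and their construction by optimal stopping follows the link with singular control in [16]. Relaxing a joint constraint to one that holds on average is Whittle's idea [17]. Theorem 4 uses a function of ranked positions, in the spirit of Fernholz [18]. The additional difficulty here is that a strategy can concentrate its risk on rare events. The shadow prices must therefore satisfy a joint constraint on every path. We do not treat general correlations, and we prove attainment under the positive-wealth requirement of [7] only for identically distributed assets.

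Section 2 formulates the problem, Section 3 states the results, and Section 4 concludes. The proofs are in Appendix A.

Throughout, $a_+=\max\{a,0\}$, $\mathbf 1=(1,\dots,1)^T$, and $x\circ y$ is the componentwise product of two vectors. An infimum over the empty set is $+\infty$.

## 2. Notation and Problem Formulation

There are $n\ge2$ risky assets and $N$ periods. Asset $j$ has return rate $R_{t,j}$ in period $t$.

**Assumption 1.** *We have $1+R_{t,j}=F_tG_{t,j}$. All the variables $F_t$ and $G_{t,j}$ are mutually independent, positive and square integrable, with laws that do not depend on $t$. Moreover, $E(F_t)=1$, and the law of each $G_{t,j}$ has no atoms.*

Let $\mathcal F_t$ be generated by the factors of the first $t$ periods and by $\mathcal F_0$, which is independent of the factors and supplies any randomization the investor wants. A *strategy* is a sequence of integrable, $\mathcal F_{t-1}$-measurable vectors $x_t\in\mathbb R^n$ with

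$$\mathbf 1^Tx_t=V_{t-1},\qquad V_t=V_{t-1}+R_t^Tx_t,\qquad t=1,\dots,N,$$

where $V_0>0$ is given. We do not require $V_t>0$, so our lower bounds also hold when this is required.

Let $\mathcal D$ be the standard deviation, the absolute deviation or the lower semi-absolute deviation, with the same choice in all periods. Put $r_j=E(R_{t,j})$ and $q_j=\mathcal D(R_{t,j})>0$. Unlike [7], we allow ties among the $r_j$. The risk function of [3,7] is

$$\omega(x)=\max_{1\le j\le n}q_j|x_j|.$$

Define

$$Q=\sum_{j}\frac1{q_j},\qquad \theta_j=\frac1{Qq_j},\qquad \nu=\sum_j\theta_j^2 .$$

Then $Q\omega(x)=\max_j|x_j|/\theta_j\ge|\mathbf 1^Tx|$, so $\theta$ is the least risky portfolio of unit wealth. When the $q_j$ are comparable, $\nu$ is of order $1/n$.

The amount sold at the end of period $t$, which equals the amount bought, is

$$S_t=\sum_{j}\big(x_{t,j}(1+R_{t,j})-x_{t+1,j}\big)_+ .$$

**Definition 1.** *A strategy is steady with rate $\rho>-1$ if $E(V_t)=V_0(1+\rho)^t$ for $t=1,\dots,N$. Its risk ratio and its turnover are*

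$$K(x)=\frac1N\sum_{t=1}^N\frac{Q\,E[\omega(x_t)]}{E(V_{t-1})}\ \ge1,\qquad \tau(x)=\frac1N\sum_{t=1}^{N-1}\frac{E(S_t)}{E(V_t)} .$$

**Remark 1.** Steadiness restricts only expectations, and positions may depend on the whole history. The strategy of [7] is steady over any stretch of periods in which its cut-off is constant. If all the $r_j$ are equal, then every strategy is steady.

For $K\ge1$, we study the problem

$$\tau_N(\rho,K)=\inf\{\tau(x):\ x\text{ is steady with rate }\rho,\ K(x)\le K\}.\tag{1}$$

With $\rho$ fixed, write

$$H_{t,j}=\frac{G_{t,j}}{1+\rho},\qquad m_j=E(H_{t,j})=\frac{1+r_j}{1+\rho},\qquad B=\max_j\sqrt{E(H_{t,j}^2)} .$$

## 3. Analytic Solution

We begin with one asset. Let $H,H_1,H_2,\dots$ be independent copies of a positive, atomless variable with finite mean $m$. For a *width* $b\ge0$, put

$$c_b(y)=\min\{1,\max\{e^{-b},y\}\},\qquad X_{t+1}=c_b(X_tH_t).\tag{2}$$

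Thus the position is traded only to keep it in the band $[e^{-b},1]$. A sufficiently long run of moves in one direction takes all starting points to the same end of the band. By Doeblin's criterion, the chain has a unique stationary law. For $X$ with this law and independent of $H$, define

$$u(b)=E(X),\qquad s(b)=E(XH-1)_+,\qquad p(b)=E(e^{-b}-XH)_+ .$$

These are the mean position, sales and purchases. Stationarity gives

$$s(b)-p(b)=(m-1)u(b).\tag{3}$$

We use three kinds of *rule*, each started in its stationary law and summarized by the pair (mean position, mean sales):

- the *long rule* holds $X_t$ and has the pair $(u(b),s(b))$;
- the *short rule* holds $-X_t$ and has the pair $(-u(b),p(b))$;
- the *null rule* holds nothing and has the pair $(0,0)$.

Let $\mathcal C$ be the convex hull of these pairs over all $b\ge0$. Its first coordinates fill $[-1,1]$. Put

$$h(\gamma)=\sup\{\gamma u-s:(u,s)\in\mathcal C\}\ \ge0 .$$

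The next lemma solves this one-asset problem and supplies its shadow price $z$.

**Lemma 1.** *The supremum $h(\gamma)$ is attained by a long rule if $\gamma>\max\{0,m-1\}$, by a short rule if $\gamma<\min\{0,m-1\}$, and by the null rule otherwise. In each case there are $b\ge0$ and a measurable $z:(0,\infty)\to[0,1]$ such that the function*

$$\mu(y)=\gamma+z(y)-E\big[Hz(c_b(y)H)\big]\tag{4}$$

*has two properties. The values of $|\mu|$ lie in an interval of length one, and $E|\mu(XH)|=h(\gamma)$ for $X$ with the stationary law of width $b$.*

Let $\mathcal C_j$ and $h_j$ be the objects that correspond to $H=H_{1,j}$. Define

$$\tau^*(\rho,K)=\inf\Big\{K\sum_j\theta_js_j:\ (u_j,s_j)\in\mathcal C_j,\ \ K\sum_j\theta_ju_j=1,\ \ K\sum_j\theta_jr_ju_j=\rho\Big\}.\tag{5}$$

This value is finite exactly when some portfolio $\pi$ of unit wealth has $r^T\pi=\rho$ and $Q\omega(\pi)\le K$. It is nonincreasing in $K$, since a feasible point can be mixed with null rules.

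**Lemma 2.** *If $\tau^*(\rho,K_0)<\infty$ for some $K_0\in[1,K)$, then*

$$\tau^*(\rho,K)=\max_{\alpha,\beta\in\mathbb R}\Big\{\alpha-K\sum_j\theta_j\,h_j\big(\alpha+\beta(m_j-1)\big)\Big\}.\tag{6}$$

**Remark 2.** The portfolios of [7] consist of long and short rules of width zero. If sales are ignored, $h_j$ becomes the absolute value. For $\beta\ne0$, the sum in (6) is then a multiple of the function $g(a)=\sum_j|r_j-a|/q_j$ of [3,7], at $a=\rho-\alpha(1+\rho)/\beta$. Counting sales splits their single cut-off in two. For $\alpha>0$ and $\beta>1$, Lemma 1 assigns a long rule when $m_j-1>-\alpha/\beta$, a short rule when $m_j-1<-\alpha/(\beta-1)$, and no position in between.

Our main result says that no steady strategy does appreciably better than (5), however it coordinates its trades across assets and dates.

**Theorem 1.** *Let Assumption 1 hold, and let $L$ be a positive integer with $2L<N$ and $2L\nu\le1$. Put*

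$$\vartheta=1-\frac{2L}N,\qquad \varepsilon=2L\sqrt{\nu\ln(1/\nu)}+B\sqrt\nu+\frac{2B}L .$$

*Then, for all $\rho>-1$ and $K\ge1$,*

$$\tau_N(\rho,K)\ \ge\ \vartheta\,\tau^*(\rho,K/\vartheta)-K\varepsilon .$$

The matching strategy runs the rules asset by asset and invests the remaining wealth in $\theta$.

**Algorithm 1** Band Strategy

*Input:* a feasible point of (5), with each $(u_j,s_j)$ written as a convex combination of pairs of rules.

1. Start the rules independently in their stationary laws. Set $C_0=V_0$.
2. For $t=1,\dots,N$:
   - let $X_{t,j}$ be the given combination of the current positions of the rules of asset $j$;
   - set $D_t=V_{t-1}/C_{t-1}-K\theta^TX_t$;
   - hold $x_t=C_{t-1}(K\,\theta\circ X_t+D_t\theta)$;
   - observe the factors, update each rule by (2), and set $C_t=(1+\rho)F_tC_{t-1}$.

**Theorem 2.** *Let Assumption 1 hold and let $\tau^*(\rho,K)<\infty$. Put*

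$$\bar m=\frac{1+\theta^Tr}{1+\rho},\qquad \zeta=K(B+1)\sqrt\nu\,\sum_{i=0}^{N-1}\bar m^{\,i}.$$

*Then $\tau_N(\rho,K+\zeta)\le\tau^*(\rho,K)+2\zeta$.*

**Remark 3.** Fix $\rho$ and $K$, and let $\nu\to0$ and $N\to\infty$ with $B$ bounded. If $L\to\infty$ slowly enough, then $\varepsilon\to0$ and $\vartheta\to1$. If $\rho-\theta^Tr$ stays above a positive constant, then $\zeta=O(\sqrt\nu)$ uniformly in $N$. If we only have $\rho\ge\theta^Tr$, which holds for every efficient one-period portfolio, then $\zeta\to0$ as long as $N\sqrt\nu\to0$. In both cases $\tau^*$ is the least turnover, up to vanishing errors in the risk ratio and the turnover.

Suppose now that all the $G_{t,j}$ have the same law, which does not depend on $n$. Then $\theta_j=1/n$, every strategy is steady with rate $\rho=r_1$, and $H=H_{1,1}$ has mean one. We write $\tau_{n,N}(K)$ and $\tau^*(K)$ for the values (1) and (5), and $\sigma^2$ for the variance of $H$.

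**Theorem 3.** *Let Assumption 1 hold with identically distributed assets, and let $K>1$.*

1. *There is $b>0$ with $K=1/u(b)$, and for every such $b$ we have $\tau^*(K)=s(b)/u(b)$.*
2. *We have $\tau_{n,N}(K)\to\tau^*(K)$ as $n,N\to\infty$ at any relative speed. The limit is the same if short sales are forbidden, in which case $V_t>0$ for all $t$.*
3. *Let $b_K>0$ solve $(e^{b_K}-1)/b_K=K$. Uniformly over the laws with $|H-1|\le\eta$,*
$$\frac{\tau^*(K)}{\sigma^2}\longrightarrow\frac1{2b_K}\qquad\text{as }\eta\to0 .$$

**Example 1.** Let $a>2$, and let $H$ have density proportional to $\min\{y^{a-2},y^{-a-1}\}$ on $(0,\infty)$, so that $\ln H$ has an asymmetric Laplace law. The curve in part (1) is exactly

$$K=\frac{a^2e^b-(a-1)^2}{a(a-1)b+2a-1},\qquad \tau^*=\frac1{a(a-1)b+2a-1}.\tag{7}$$

Its endpoint $b=0$ is rebalancing to equal weights at every date.

**Remark 4.** For illustration, take an asset-specific volatility of 30% a year. Daily rebalancing to equal weights sells about 190% of wealth a year if daily moves are roughly normal. For $K=1.1$ we have $b_K\approx0.188$, and the limit in part (3) gives about 24% a year. Simply revising less often is no substitute for bands. One period after a reset to equal weights, the expected risk is $E(\max_jH_{1,j})$ times its minimum, and this tends to infinity with $n$ when $H$ is unbounded.

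The error in Theorem 1 decays slowly with $n$. A different argument gives an explicit bound with an error of order $\sigma/n$.

**Theorem 4.** *Let Assumption 1 hold with identically distributed assets. Suppose that $H-1$ has a symmetric law and $|H-1|\le\eta<1$. For every $n\ge2$ and $K\ge1$,*

$$\liminf_{N\to\infty}\tau_{n,N}(K)\ \ge\ \frac{\sigma^2}{4\big((1+\eta)K-1\big)}-\frac{K\sigma}{\sqrt2\,n}.$$

*The factor $1/4$ cannot be replaced by a larger constant.*

## 4. Conclusions

In a stationary one-factor market, we bounded the turnover of every steady strategy from below in terms of its return and its minimax risk. Under the conditions of Remark 3 or Theorem 3, band strategies attain the bound in the limit. For many identically distributed assets with small moves, the least turnover behaves like $\sigma^2/(4(K-1))$ near minimal risk and like $\sigma^2/(2\ln K)$ for large $K$. A small allowance of risk therefore removes most of the trading needed for exact minimax diversification, while the remainder decreases only logarithmically. The exact curve for a fixed number of assets, and the case of general correlations, remain open.

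## Appendix A

For a steady strategy we use the normalized quantities

$$\xi_t=\frac{x_t}{E(V_{t-1})},\qquad \xi_t^+=F_t\,\xi_t\circ H_t,\qquad k_t=Q\omega(\xi_t),\qquad \hat S_t=\sum_j(\xi^+_{t,j}-\xi_{t+1,j})_+ .$$

They satisfy

$$|\xi_{t,j}|\le\theta_jk_t,\quad E(\mathbf 1^T\xi_t)=E(\mathbf 1^T\xi_t^+)=1,\quad \sum_{t=1}^NE(k_t)=NK(x),\quad \sum_{t=1}^{N-1}E(\hat S_t)=N\tau(x).\tag{A1}$$

### A.1. Proof of Lemma 1

*Step 1: an upper bound.* Take any $b\ge0$ and any measurable $z$ with values in $[0,1]$, and define $\mu$ by (4). The law of $Y=XH$ is stationary for the chain $Y_{t+1}=c_b(Y_t)H_t$, and we start this chain in it. Let $w_t$ be the position under any rule with pair $(u,s)$, driven by the same $H_t$. Since $|w_t|\le1$ and $0\le z\le1$,

$$\begin{aligned}\gamma u-E|\mu(Y)|&\le E\big[w_t(\gamma-\mu(Y_t))\big]=E[w_tH_tz(Y_{t+1})]-E[w_tz(Y_t)]\\&\le s+E[w_{t+1}z(Y_{t+1})]-E[w_tz(Y_t)].\end{aligned}$$

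Averaging over a long range of $t$ removes the last two terms. Hence $h(\gamma)\le E|\mu(Y)|$.

*Step 2: a condition for equality.* Suppose that, with $\ell=e^{-b}$,

$$z=0\text{ on }(0,\ell),\qquad z=1\text{ on }(1,\infty),\qquad\mu\ge0,\qquad\mu(y)=0\text{ whenever }c_b(y)<1.\tag{A2}$$

Stationarity shows that $E[c_b(Y_t)H_tz(Y_{t+1})]=E[Yz(Y)]$. Therefore

$$E|\mu(Y)|=E[c_b(Y)\mu(Y)]=\gamma u(b)-E\big[z(Y)(Y-c_b(Y))\big]=\gamma u(b)-s(b).$$

Together with Step 1, this gives

$$h(\gamma)=E|\mu(Y)|=\gamma u(b)-s(b).\tag{A3}$$

*Step 3: the case $\gamma>\max\{0,m-1\}$.* Consider the equations

$$\psi(y)=E[Hz(yH)],\qquad z(y)=\begin{cases}(\psi(y)-\gamma)_+,&y<1,\\1,&y\ge1.\end{cases}$$

Since $m-\gamma<1$, they define an order-preserving map on nondecreasing functions with values in $[0,1]$. By monotone convergence, its iterates from the zero function increase to a nondecreasing solution $z$.

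The function $\psi$ is nondecreasing. It is also continuous, because $z$ has at most countably many discontinuities and $H$ has no atoms. The limit $z_0=z(0+)$ satisfies $z_0=(mz_0-\gamma)_+$. If $z_0>0$, then $\gamma=(m-1)z_0\le\max\{0,m-1\}$, which is excluded. So $\psi(0+)=0<\gamma$, and

$$\ell=e^{-b}:=\max\{y\in(0,1]:\psi(y)\le\gamma\}$$

is well defined. Clearly $z=0$ on $(0,\ell)$.

If $\ell<1$, then $\psi(\ell)=\gamma<\psi(1)\le m<\gamma+1$. Hence $\mu=0$ on $(0,1)$, and $\mu=\gamma+1-\psi(1)\in(0,1)$ on $[1,\infty)$. If $\ell=1$, then $\mu=\gamma-\psi(1)\ge0$ on $(0,1)$, and $\mu$ is larger by one on $[1,\infty)$. In both cases (A2) holds and the values of $\mu$ lie in an interval of length one. Now apply (A3).

*Step 4: the other cases.* If $\gamma<\min\{0,m-1\}$, apply Step 3 to $\gamma'=m-1-\gamma$ to obtain $b$, $z'$ and $\mu'$. For $z=1-z'$ we have $\mu=-\mu'$. By (3) and (A3),

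$$E|\mu(Y)|=\gamma'u(b)-s(b)=-\gamma u(b)-p(b).$$

This is the value of the short rule, so it equals $h(\gamma)$ by Step 1. In the remaining case, $\gamma=(m-1)z$ for a constant $z\in[0,1]$. Then $\mu=0$, and $h(\gamma)=0$ by Step 1. ∎

### A.2. Proof of Lemma 2

For $y\in\mathbb R^2$, let $\phi(y)$ be the infimum of $\sum_j\theta_js_j$ over $(u_j,s_j)\in\mathcal C_j$ with $\sum_j\theta_ju_j(1,m_j-1)=y$. Then $\tau^*(\rho,K)=K\phi(1/K,0)$. The function $\phi$ is convex and nonnegative, and its conjugate is

$$\phi^*(\alpha,\beta)=\sum_j\theta_jh_j\big(\alpha+\beta(m_j-1)\big).$$

The domain of $\phi$ is the image of $[-1,1]^n$ under a linear map, so the origin lies in its relative interior. The domain also contains $(1/K_0,0)$. Hence $(1/K,0)$ lies in the relative interior, and $\phi$ has a subgradient there. Fenchel's inequality, which is an equality at a subgradient, gives (6). ∎

### A.3. Proof of Theorem 1

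Let $x$ be steady with rate $\rho$ and $K(x)\le K$. By (A1), the numbers $u_j=(NK\theta_j)^{-1}\sum_tE(\xi_{t,j})$ lie in $[-1,1]$ and satisfy both equations in (5). Thus $\tau^*(\rho,K)<\infty$, and Lemma 2 applies at $K/\vartheta$. Take a maximizer $(\alpha,\beta)$ and put

$$\gamma_j=\alpha+\beta(m_j-1),\qquad\Lambda=\sum_j\theta_jh_j(\gamma_j).$$

By (6) and (A1),

$$\alpha=\tau^*(\rho,K/\vartheta)+K\Lambda/\vartheta\ge0,\qquad E(\gamma^T\xi_t)=\alpha\quad\text{for all }t.\tag{A4}$$

Let $b_j,z_j,\mu_j$ be given by Lemma 1 for asset $j$ and $\gamma_j$. Let $P_j$ be the transition operator of $y\mapsto c_{b_j}(y)H_{1,j}$.

*Step 1: a reference process that is typical on every path.* Fix a window of $2L$ consecutive periods and renumber them $t=1,\dots,2L$. Put $\delta=\sqrt{\nu\ln(1/\nu)}$. For $y\in(0,\infty)^n$ and $1\le t\le2L+1$, define

$$d_i(y)=\sum_j\theta_j\,(P_j^i|\mu_j|)(y_j)-\Lambda,\qquad A_t=\{y:\ d_i(y)\le t\delta\text{ for }0\le i\le2L-t\}.$$

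Each $A_t$ is defined by at most $2L$ inequalities and contains $A_1$.

We use Hoeffding's inequality [19]: a sum of independent variables with values in intervals of lengths $\theta_j$ exceeds its mean by more than $\delta$ with probability at most $\exp(-2\delta^2/\nu)=\nu^2$. By Lemma 1, it applies to $d_i(y)$ whenever the coordinates of $y$ are independent. If they have their stationary laws, then each $d_i(y)$ has mean zero. So $y\notin A_1$ with probability at most $2L\nu^2\le\nu<1$, and we can fix a point $y^0\in A_1$.

Set $Y_1=y^0$. Given $Y_t\in A_t$, put $Y'_{t+1,j}=c_{b_j}(Y_{t,j})H_{t,j}$ and

$$Y_{t+1}=\begin{cases}Y'_{t+1}&\text{if }Y'_{t+1}\in A_{t+1},\\y^0&\text{otherwise.}\end{cases}$$

Then $Y_t$ is $\mathcal F_{t-1}$-measurable and always belongs to $A_t$. For $0\le i\le2L-t-1$,

$$E[d_i(Y'_{t+1})\mid\mathcal F_{t-1}]=d_{i+1}(Y_t)\le t\delta .$$

The coordinates of $Y'_{t+1}$ are independent given $\mathcal F_{t-1}$. Hoeffding's inequality therefore yields

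$$\Pr(Y_{t+1}\ne Y'_{t+1}\mid\mathcal F_{t-1})\le2L\nu^2\le\nu.\tag{A5}$$

*Step 2: shadow prices.* Put $Z_{t,j}=z_j(Y_{t,j})\in[0,1]$ and

$$\lambda_{t,j}=\gamma_j+Z_{t,j}-E[H_{t,j}Z_{t+1,j}\mid\mathcal F_{t-1}].$$

By (4), (A5) and the Cauchy–Schwarz inequality, $|\lambda_{t,j}-\mu_j(Y_{t,j})|\le B\sqrt\nu$. Since $d_0(Y_t)\le2L\delta$, we have almost surely

$$\sum_j\theta_j|\lambda_{t,j}|\le\Lambda':=\Lambda+2L\delta+B\sqrt\nu .$$

In particular, $\lambda_t^T\xi_t\le\Lambda'k_t$. The factor $F_t$ has mean one and is independent of $(\mathcal F_{t-1},H_t)$. Hence (A4) gives

$$\alpha\le\Lambda'E(k_t)+E\big[Z_{t+1}^T\xi_t^+-Z_t^T\xi_t\big],\qquad t=1,\dots,2L.\tag{A6}$$

*Step 3: summation.* Let $\chi_t=1-|t-1-L|/L$ for $1\le t\le2L+1$. Then $\chi_1=\chi_{2L+1}=0$ and $\sum_t\chi_t=L$. Summation by parts gives

$$\sum_{t=1}^{2L}\chi_t\big(Z_{t+1}^T\xi_t^+-Z_t^T\xi_t\big)=\sum_{t=1}^{2L-1}\chi_{t+1}Z_{t+1}^T(\xi_t^+-\xi_{t+1})+\sum_{t=1}^{2L}(\chi_t-\chi_{t+1})Z_{t+1}^T\xi_t^+ .$$

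Here $Z_{t+1}^T(\xi_t^+-\xi_{t+1})\le\hat S_t$. Also $E|Z_{t+1}^T\xi_t^+|\le BE(k_t)$, since $m_j\le B$. Multiplying (A6) by $\chi_t$ and summing, we obtain

$$L\alpha\le\sum_{t=1}^{2L-1}\chi_{t+1}E(\hat S_t)+\sum_{t=1}^{2L}\Big(\Lambda'\chi_t+\frac BL\Big)E(k_t).$$

Add these inequalities over the $\lfloor N/L\rfloor-1$ windows that begin in periods $1,L+1,2L+1,\dots$. Each period belongs to at most two windows, and its weights $\chi$ add up to at most one. By (A1) and $\alpha\ge0$,

$$(N-2L)\alpha\le N\tau(x)+NK\Big(\Lambda'+\frac{2B}L\Big)=N\tau(x)+NK(\Lambda+\varepsilon).$$

Thus $\tau(x)\ge\vartheta\alpha-K\Lambda-K\varepsilon$, and (A4) completes the proof. ∎

### A.4. Proof of Theorem 2

Run Algorithm 1 from any feasible point of (5). The budget constraint holds by the definition of $D_t$. The processes $X_{\cdot,j}$ are independent across assets and satisfy

$$|X_{t,j}|\le1,\qquad E(X_{t,j})=u_j,\qquad E(X_{t,j}H_{t,j}-X_{t+1,j})_+\le s_j,$$

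where the last inequality uses convexity of the positive part. Define $D_{N+1}$ by the same formula as the other $D_t$. Then $D_1=1-K\theta^TX_1$ and

$$D_{t+1}=D_t\,\theta^TH_t+K\theta^T(X_t\circ H_t-X_{t+1}).\tag{A7}$$

By the equations in (5), both $D_1$ and the last term of (A7) have mean zero. By independence, both have standard deviation at most $K(B+1)\sqrt\nu$. Since $H_t$ is independent of $D_t$, induction gives

$$E(D_t)=0,\qquad E|D_t|\le K(B+1)\sqrt\nu\sum_{i=0}^{t-1}\bar m^{\,i}.$$

The common factors enter only through $C_t$, which is positive, has mean $V_0(1+\rho)^t$, and is independent of $X$, $D$ and $H$. As $V_t=C_t(K\theta^TX_{t+1}+D_{t+1})$, the strategy is steady with rate $\rho$. Moreover, $E(k_t)\le K+E|D_t|\le K+\zeta$ for $t\le N$, and

$$E(\hat S_t)\le K\sum_j\theta_js_j+\bar mE|D_t|+E|D_{t+1}|\le K\sum_j\theta_js_j+2\zeta$$

for $t<N$. Take the infimum over the feasible points. ∎

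### A.5. Proof of Theorem 3 and of Equation (7)

Here $m=1$, so $p(b)=s(b)$. By convexity of $\mathcal C$,

$$\tau^*(K)=K\inf\{s:(1/K,s)\in\mathcal C\}.$$

The infimum is a finite convex function of $1/K$. Hence $\tau^*$ is continuous on $(1,\infty)$, and it does not depend on $n$.

*Part (1).* The transition law in (2) is jointly continuous in the state and in $b$, and the stationary law is unique. So $u$ is continuous, and $u(0)=1$. Since $\sqrt{c_b(y)}\le\sqrt y+e^{-b/2}$ and $E\sqrt H<1$,

$$u(b)\le E\sqrt X\le\frac{e^{-b/2}}{1-E\sqrt H}\longrightarrow0\qquad(b\to\infty).$$

Hence $K=1/u(b)$ for some $b>0$. Fix any such $b$ and put $\ell=e^{-b}$.

Let $\tilde H$ have the size-biased law of $H$, so that $E[f(\tilde H)]=E[Hf(H)]$. Let $T(y)$ be the mean number of steps that the chain $y\mapsto c_b(y)\tilde H$ needs to enter $[1,\infty)$. This is the average run length of Page's cumulative sum scheme [20]. The function $T$ is bounded because $\Pr(\tilde H>1)>0$, and nonincreasing because the chain is monotone in its starting point. It is constant on $(0,\ell]$, vanishes on $[1,\infty)$, and satisfies

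$$T(y)=1+E[HT(c_b(y)H)]\qquad(y<1).$$

Put $\gamma=1/T(\ell)$ and $z=1-\gamma T$. Then $\mu(y)=\gamma\big(1-T(y)+E[HT(c_b(y)H)]\big)$, which vanishes for $y<1$ and is positive for $y\ge1$. So (A2) holds. By (A3), every $(u(b),s)\in\mathcal C$ has $s\ge s(b)$, which proves part (1).

*Part (2).* Theorem 1, with $\nu=1/n$ and $L\to\infty$ slowly, gives $\liminf\tau_{n,N}(K)\ge\tau^*(K)$.

For the converse, take $K'=1/u(b)\in(1,K)$. Run Algorithm 1 with $K'$ and the long rule of width $b$ for every asset, but invest $D_t$ in $\pi_t=X_t/\mathbf 1^TX_t$ instead of $\theta$. Then $x_t=V_{t-1}\pi_t$ is long-only. Equation (A7) holds with $\pi_t^TH_t$, of conditional mean one, in place of $\theta^TH_t$. Also $Q\omega(\pi_t)\le e^b$.

Let $M=\lfloor n^{1/4}\rfloor$ and $\zeta'=K'(B+1)n^{-1/4}$. Within a block of at most $M$ periods, the proof of Theorem 2 gives

$$E(k_t)\le K'+e^b\zeta',\qquad E(\hat S_t)\le\tau^*(K')+2\zeta'.$$

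After every $M$ periods, restart from the current wealth with fresh initial positions. A restart sells at most the whole wealth. For large $n$ and every $N$, the resulting strategy has risk ratio at most $K$ and turnover at most $\tau^*(K')+2\zeta'+1/M$. Let $n\to\infty$, and then $K'\uparrow K$.

*Part (3).* Fix $b>0$, and put $\ell=e^{-b}$ and $Y=XH$. Stationarity gives

$$E[f(Y)]-E[f(X)]=E[f(Y)-f(1);\,Y>1]-E[f(\ell)-f(Y);\,Y<\ell].\tag{A8}$$

For smooth convex $f$, the right side lies between $s(b)\big(f'(1)-f'(\ell)\big)$ and $s(b)\big(f'(1+\eta)-f'(\ell(1-\eta))\big)$. The choices $f(y)=y\ln y$ and $f(y)=-\ln y$ give

$$b\le\frac{u(b)E(H\ln H)}{s(b)}\le b+\ln\frac{1+\eta}{1-\eta},\qquad e^b-1\le\frac{-E(\ln H)}{s(b)}\le\frac{e^b}{1-\eta}-\frac1{1+\eta}.$$

By Taylor's formula, both $E(H\ln H)$ and $-E(\ln H)$ equal $(1+O(\eta))\sigma^2/2$. Hence, uniformly in the law of $H$,

$$\frac1{u(b)}\to\frac{e^b-1}b,\qquad\frac{s(b)}{\sigma^2u(b)}\to\frac1{2b}\qquad(\eta\to0).$$

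Apply this to widths on either side of $b_K$, and let them approach $b_K$. Part (1) and the monotonicity of $\tau^*$ give the claim.

*Equation (7).* In Example 1, integration gives $E(H)=1$ and $E(H\ln H)=-E(\ln H)=1/(a(a-1))$. Whatever the value of $X\in[\ell,1]$,

$$\Pr(Y>y\mid Y>1)=y^{-a}\quad(y\ge1),\qquad\Pr(Y<\ell y\mid Y<\ell)=y^{a-1}\quad(0<y\le1).$$

With the same two functions $f$, Equation (A8) becomes

$$\frac{u(b)}{a(a-1)}=s(b)\Big(b+\frac1{a-1}+\frac1a\Big),\qquad\frac1{a(a-1)}=s(b)\Big(\frac{ae^b}{a-1}-\frac{a-1}a\Big).$$

Solving for $1/u(b)$ and $s(b)/u(b)$ gives (7). ∎

### A.6. Proof of Theorem 4

For a fixed $x\in\mathbb R^n$, put $v=\mathbf 1^Tx$ and $k=n\max_j|x_j|$. Draw three indices independently and uniformly, and let $X,X',X''$ be the corresponding values of $nx_j$. Define

$$\Psi(x)=\tfrac13E\max\{X,X',X''\}.$$

This function is positively homogeneous and satisfies

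$$\frac v3\le\Psi(x)\le\frac k3,\qquad\Psi(x)-\Psi(x')\le\sum_j(x_j-x_j')_+ .\tag{A9}$$

The second inequality follows from $\max_ia_i-\max_ia_i'\le\sum_i(a_i-a_i')_+$. Thus trading lowers $\Psi$ by at most the amount sold. We now estimate how much price moves raise it.

*Step 1: independent moves.* Let $H,H',H''$ be independent copies of $H$, independent of the indices. Put

$$\Delta=E\max\{XH,X'H',X''H''\}-3\Psi(x),\qquad y_0=(1+\eta)k,$$

and let $U(y)=\Pr(XH\le y\mid H)$ and $\bar U(y)=E[U(y)]$. All integrals below run over $y\le y_0$. A bounded variable $W\le y_0$ satisfies $E(W)=y_0-\int\Pr(W\le y)\,dy$. Since $3\Psi(x)=E\max\{XH,X'H,X''H\}$,

$$\Delta=\int\big(E(U^3)-\bar U^3\big)\,dy=E\int(U-\bar U)^2(U+2\bar U)\,dy .$$

For any $c>0$ we have $(U-\bar U)^2\ge-2c(H-1)(U-\bar U)-c^2(H-1)^2$. Also $(U-\bar U)(U+2\bar U)=U^2+U\bar U-2\bar U^2$, and

$$\int U^2dy=y_0-H\,E\max\{X,X'\},\qquad\int U\bar U\,dy=y_0-E[\max\{XH,X'H'\}\mid H],$$

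$$\int(U+2\bar U)\,dy=3y_0-(H+2)v .$$

Since $E(H-1)=E[(H-1)^3]=0$, it follows that

$$\Delta\ge2c\Big(\sigma^2E\max\{X,X'\}+E\big[(H-1)\max\{XH,X'H'\}\big]\Big)-3c^2\sigma^2(y_0-v).$$

The first term in the parentheses is at least $\sigma^2v$. For the second, put $I=(H+H')/2-1$ and $J=(H-H')/2$. Write the maximum as half the sum plus half the absolute difference. By exchangeability of $(X,H)$ and $(X',H')$, the second term equals

$$\frac{\sigma^2v}2+\frac12E\Big[I\,\big|(X-X')(1+I)+(X+X')J\big|\Big].$$

By symmetry, the law of $(I,J)$ is unchanged when either coordinate changes sign. Averaging over the sign of $J$ replaces the absolute value by $\max\{|X-X'|(1+I),\,|X+X'||J|\}$, which is nondecreasing in $I$. Averaging over the sign of $I$ then shows that the expectation is nonnegative. Consequently,

$$\Delta\ge3c\sigma^2v-3c^2\sigma^2\big((1+\eta)k-v\big).$$

*Step 2: repeated indices.* The quantity $3E[\Psi(x\circ H_t)]$ is the same expected maximum as in Step 1, except that equal indices share a factor. Replace the factor by an independent copy whenever an index repeats an earlier one. The expected number of repeats is at most $3/n$. Each replacement raises the expected maximum by at most $kE(H-H')_+\le k\sigma/\sqrt2$. Therefore

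$$E[\Psi(x\circ H_t)]-\Psi(x)\ge a_1v-a_2k,\tag{A10}$$

where $a_1=\sigma^2(c+c^2)$ and $a_2=\sigma^2c^2(1+\eta)+\sigma/(\sqrt2\,n)$.

*Step 3: summation.* Consider any strategy with risk ratio at most $K$. Apply (A10) conditionally to $\xi_t$; the factor $F_t$ drops out by homogeneity. With (A1) and (A9), this gives

$$E(\hat S_t)\ge a_1-a_2E(k_t)+E[\Psi(\xi_t)]-E[\Psi(\xi_{t+1})].$$

Let $L=\lceil\sqrt N\rceil$. Some period $M$ with $N-L<M\le N$ has $E(k_M)\le NK/L$. Sum over $t<M$, and use $E[\Psi(\xi_1)]\ge0$ and $E[\Psi(\xi_M)]\le E(k_M)$. We obtain

$$\tau_{n,N}(K)\ge\Big(1-\frac LN\Big)a_1-a_2K-\frac KL .$$

Letting $N\to\infty$ with $c=1/\big(2((1+\eta)K-1)\big)$ proves the inequality.

Finally, suppose that the inequality always held with a constant $\kappa$ in place of $1/4$. Let $n\to\infty$ and then $\eta\to0$, with $H$ uniform on $[1-\eta,1+\eta]$. Theorem 3 gives $\kappa\le(K-1)/(2b_K)$ for all $K>1$. The right side tends to $1/4$ as $K\downarrow1$. ∎
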